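\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Every Symmetric Orthogonal Interaction Matrix\\
Embeds Asymptotically in the Sine Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the sine model, an Ising model whose couplings form the
discrete sine transform $J$ of size $N$. We determine all the limits, in
quadratic Wasserstein distance and up to a sign at each site, of the joint
distribution of finitely many vectors and their images under $J$. A
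distribution is such a limit if and only if it obeys the two second-moment
identities which follow from $J$ being symmetric and orthogonal.
Equivalently, $J$ reproduces every fixed symmetric orthogonal matrix on a
signed partition of the sites, with vanishing mean square error. No
arithmetic condition on $N$ is needed. As an application we characterize by
one inequality, at every positive temperature, the limiting distributions
of the magnetization for approximate solutions (those with vanishing mean
square residual) of the mean-field equations of Parisi and Potters. We also
find that the energy density $-1/2$ is approached by configurations with
arbitrary mutual overlaps. In particular, at low temperature the free
energy differs from that of the random orthogonal model along every
sequence of sizes.
\end{abstract}

\newpage

This paper determines which patterns of magnetizations and local fields
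occur in the sine model when the number of spins goes to infinity.

The model was introduced by Marinari, Parisi and Ritort \cite{MPR} as a
glass without quenched disorder. Its coupling matrix is symmetric and
orthogonal, and they compared it with the random orthogonal model
({\sc rom}), in which such a matrix is drawn at random. Parisi and Potters
\cite{PP} derived the mean-field ({\sc tap}) equations common to these
models and studied two kinds of solutions:
\begin{itemize}
\item Glassy solutions, which they counted by averaging over the random
matrix.
\item A crystalline solution, which needs an eigenvector with entries
$\pm1$. The Legendre symbol provides one when $N$ is odd and $2N+1$ is
prime.
\end{itemize}

In the picture which came out of these works the crystal is an arithmetic
accident, and for generic $N$ the low-lying states of the sine model are
those of {\sc rom}. The dependence of the exact ground state on $N$ was
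examined in \cite{BGU}, and the statistics of the energy levels in
\cite{DGGI}. The equivalence with {\sc rom} has now been proved for
iterative algorithms run for a fixed number of steps \cite{GJKP} and for
the free energy at high temperature \cite{FMWW}.

We show that the set of states is of a quite different nature, for all
large $N$. The orthogonality of $J$ gives two identities among the second
moments of a family of vectors and of their local fields. We prove that, up
to a sign at each site, \emph{nothing else} restricts their limiting joint
distribution (Theorem \ref{T_LAW}). Another way to say this is that the
sine model contains an approximate copy of every finite model with a
symmetric orthogonal matrix, in which each spin is replaced by a block of
$N/n$ spins, $n$ being the size of that model (Theorem \ref{T_EMB}). The
existence of an approximate crystal is the case of the $1\times1$ matrix.

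The general statement allows us to solve the {\sc tap} equations in the
sense of distributions. A law for the magnetizations belongs to a sequence
of approximate solutions if and only if it satisfies one explicit
inequality (Theorem \ref{T_TAP}). It also reduces the ground state problem
for a large class of Hamiltonians built on the sine transform to a problem
on one site (Corollary \ref{C_ZERO}).

The closest earlier result is the construction by OpenAI of sequences of
signs whose Fourier transform has almost constant modulus
\cite{OAI1,OAI2}. It concerns one sequence and the modulus of its
transform, whereas we must prescribe the actual values of several vectors
and of their transforms at once. We take from that work two auxiliary
lemmas (Lemmas \ref{L_BAL} and \ref{L_PACK}), and the idea of placing on
disjoint arcs waves whose transforms add up to a prescribed function on a
torus. The new steps are a self-dual family of logarithmic waves, whose
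phases can be tuned one by one, and an amplification argument which leads
from convolutions to arbitrary matrices. For the other non-random model of
\cite{PP}, the fully frustrated hypercube, Wang \cite{WANG} has proved that
the ground state energy density tends to $-1/2$.

Our results are existence statements, in mean square and without a rate. We
do not count the states, and we make no claim on whether a local dynamics
can find them. They are therefore compatible with the agreement between the
sine model and {\sc rom} seen in cooling experiments.

The paper is organized as follows.

In section one we define the models and state the two main theorems.

In section two we embed the orthogonal Hankel matrices in the sine model.

In section three we pass from these to all symmetric orthogonal matrices,
and complete the proof of both theorems.

In section four we apply them to the {\sc tap} equations and to zero
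temperature.

The appendix contains the proofs of the two auxiliary lemmas.

\section{The Model}

\subsection{Sine Model and Random Orthogonal Model}

Let $M=2N+1$. The Hamiltonian is $H(\sigma)=-\frac12\sigma\cdot J\sigma$,
with $\sigma\in\{\pm1\}^N$ and
\begin{equation}
J_{kk'}=\frac{2}{\sqrt M}\sin\frac{2\pi kk'}{M},\qquad 1\le k,k'\le N .
\end{equation}
We keep the diagonal of $J$. Removing it changes $J$ by $O(N^{-1/2})$ in
operator norm, which affects none of our results.

Write $\ee(t)=\exp(2\pi it)$ and $\T=\R/\Z$. We identify $x\in\R^N$ with
its odd extension to $\Z_M=\Z/M\Z$. Then
\begin{equation}
\label{E_JF}
Jx=i\cF x,\qquad
\cF x(k')=M^{-1/2}\sum_{k\in\Z_M}x(k)\,\ee(-kk'/M).
\end{equation}
In particular $J=J^T$ and $J^2=1$, so that $H\ge-N/2$.

In {\sc rom} the matrix is a uniformly random rotation of a diagonal matrix
with equally many entries $+1$ and $-1$. For fixed $\sigma$ the variable
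$t=\sigma\cdot J\sigma/N$ then has density proportional to
$(1-t^2)^{N/4-1}$. The first moment gives the known bounds \cite{MPR},
valid with probability tending to one,
\begin{equation}
\label{E_ROM}
\min_\sigma\frac{H}{N}\ge-\frac{\sqrt{15}}{8}-o(1),\qquad
\frac1N\log Z\le\log2+G(\beta)+o(1),
\end{equation}
where $Z=\sum_\sigma\exp(-\beta H)$ and
\begin{equation}
G(t)=\frac14\left(\sqrt{1+4t^2}-1-\log\frac{1+\sqrt{1+4t^2}}{2}\right).
\end{equation}

\subsection{Attainable Laws}

A family of $r$ vectors is an $N\times r$ matrix $x$, with rows
$x_k\in\R^r$. For two such families let $\cL(x,y)$ be the law of
$\pm(x_k,y_k)$, where $k$ is a uniform site and the sign is uniform and
independent. The sign makes the definition gauge invariant. We use the same
notation for a pair of functions on any probability space.

Let $W_2$ be the quadratic Wasserstein distance. A law $\pi$ on
$\R^r\times\R^r$ with finite second moments is \emph{attainable} if
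\begin{equation}
\inf_x W_2\big(\cL(x,Jx),\pi\big)\longrightarrow0
\end{equation}
as $N\to\infty$ through all the integers. The attainable laws form a closed
set for $W_2$. Sets of laws of this kind are the profiles of Backhausz and
Szegedy \cite{BS}, taken here up to sign. We write $\av{\cdot}$ for
expectation.

\begin{theorem}
\label{T_LAW}
Let $(X,Y)$ be a square integrable random vector in $\R^r\times\R^r$ with
the same law as $(-X,-Y)$. This law is attainable if and only if
\begin{equation}
\label{E_GRAM}
\av{XX^T}=\av{YY^T}\quad\mbox{and}\quad\av{XY^T}=\av{YX^T}.
\end{equation}
If moreover $X$ takes its values in a closed set $S=-S$, the rows of the
approximating families $x$ can be taken in $S$.
\end{theorem}

Condition (\ref{E_GRAM}) is necessary for any sequence of symmetric
orthogonal matrices, since $y=Jx$ gives $x^Tx=y^Ty$ and $x^Ty=y^Tx$.
Whatever is attained in any orthogonal model is thus attained in the sine
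model.

A \emph{pattern} with $n$ labels is a sequence of $N\times n$ matrices
$\Xi$ which have exactly one non-zero entry, equal to $\pm1$, in each row,
and $N/n+o(N)$ non-zero entries in each column. It gives a label and a sign
to each site. We write $x\simeq y$ when the sum of the squared entries of
$x-y$ is $o(N)$.

\begin{theorem}
\label{T_EMB}
For every fixed $n\times n$ symmetric orthogonal matrix $K$ there is a
pattern $\Xi$ such that
\begin{equation}
\label{E_EMB}
J\,\Xi\simeq\Xi K .
\end{equation}
\end{theorem}

When (\ref{E_EMB}) holds we say that $K$ \emph{embeds}. A configuration
$\sigma$ of the small model then gives a configuration $\Xi\sigma$ of the
sine model, with asymptotically the same energy density and the same
distribution of local fields. Overlaps are preserved too.

The two notions are related by a simple remark. Suppose that
$\cL(x,y)\to\pi$ in $W_2$, and that $\phi$ is an even Lipschitz function
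which vanishes on the support of $\pi$. Then
\begin{equation}
\label{E_LIP}
\sum_k\phi(x_k,y_k)^2=o(N).
\end{equation}
Take for $\phi$ the distance from $x_k$ to $S$. Since $J$ is an isometry,
we may move every row to a nearest point of $S$ without changing the limit.
This proves the last assertion of Theorem \ref{T_LAW}.

Now let $\pi=\cL(1,K)$, the law of $(X,KX)$ with $X$ uniform on the $2n$
signed basis vectors. If $\pi$ is attainable, the rounded family is a
pattern, and (\ref{E_LIP}) with $\phi=|y-Kx|$ shows that $K$ embeds.
Conversely, if $K$ embeds, the choice $x=\Xi u$ shows that $\cL(u,Ku)$ is
attainable for every $n\times r$ matrix $u$.

\section{Embedding of Hankel Matrices}

A Hankel matrix on a finite abelian group $\Gamma$ is a real matrix of the
form $T_{gg'}=t(g+g')$. It is a convolution composed with the reflection
$g\mapsto-g$.

\begin{proposition}
\label{P_HANKEL}
Every orthogonal Hankel matrix on a finite abelian group embeds.
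\end{proposition}

We prove a version on the torus. Let $t_j$, $j\in\Z^l$, be complex numbers
with $|t_j|=1$ and $t_{-j}=\bar t_j$. Define an isometry $T$ of the real
functions on $\T^l$ by its action on Fourier coefficients,
\begin{equation}
\label{E_TDEF}
\widehat{Tu}(j)=t_j\,\overline{\hat u(j)} .
\end{equation}

\begin{proposition}
\label{P_TORUS}
If $u\in L^2(\T^l;\R^r)$ has mean zero, then $\cL(u,Tu)$ is attainable.
\end{proposition}

To deduce Proposition \ref{P_HANKEL}, realize $\Gamma$ as a product of
cyclic subgroups of $\T$. The torus $\T^l$ is then tiled by the translates
$g+Q$ of a box $Q$ centered at zero. Choose an even function
$\kappa:Q\to\{\pm1\}$ of mean zero, and extend $u:\Gamma\to\R^r$ by
$u(g+y)=\kappa(y)u(g)$. The operator $(Tu)(y)=\sum_{g}t(g)u(g-y)$ has the
form (\ref{E_TDEF}) with $t_j=\sum_g t(g)\ee(-j\cdot g)$. These numbers
have modulus one because the Hankel matrix is orthogonal. The operator maps
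the extension of $u$ to the extension of the image of $u$ under the matrix.
Taking for $u$ the identity matrix, we find that $\cL(1,T)$ is attainable,
so that $T$ embeds.

The rest of this section proves Proposition \ref{P_TORUS}. By closedness we
may assume that $u$ is a trigonometric polynomial. Its frequencies $j$ lie
in a finite symmetric set $\mathcal S$ which does not contain zero.

\subsection{Auxiliary Function and Arcs}

We need a function which is close to $\pm1$ and whose Fourier weights are
proportional to its frequencies in a certain direction. The next two lemmas
are variants of those in \cite[Sections 4 and 5]{OAI2}. They are proved in
the appendix.

\begin{lemma}
\label{L_BAL}
For every $\delta>0$ there are a real trigonometric polynomial
$F(y)=\sum_{a\in A}c_a\ee(a\cdot y)$ on a torus $\T^d$, and a vector
$v\in\R^d$ whose coordinates are algebraically independent over the
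rationals, with the following properties. The set
$A\subset\Z^d\setminus\{0\}$ consists of at least two pairs $\pm a$, and
distinct pairs are not parallel. With $\lambda_a=a\cdot v$,
\begin{equation}
\label{E_BAL}
|c_a|^2=|\lambda_a|,\qquad\sum_{a\in A}|\lambda_a|<1,\qquad
\big\|\,|F|-1\,\big\|_2\le\delta .
\end{equation}
\end{lemma}

\begin{lemma}
\label{L_PACK}
Let $a_1,\dots,a_n\in\Z^d$, $n\ge2$, be non-zero and pairwise non-parallel,
and let $w_i>0$ satisfy $2\sum_iw_i<1$. For arbitrarily large $L$ there are
$\theta_1,\dots,\theta_L\in\R^d$ such that the $2nL$ open arcs of $\T$ with
centers $\pm a_i\cdot\theta_h$ and lengths $w_i/L$ are pairwise disjoint.
\end{lemma}

Fix a small $\delta$ and take $F$ and $v$ from Lemma \ref{L_BAL}. Put
$A^+=\{a\in A:\lambda_a>0\}$, and for $a\in A^+$ write
$c_a=\omega_a\sqrt{\lambda_a}$ with $|\omega_a|=1$. Apply Lemma
\ref{L_PACK} to $A^+$ with the weights $\lambda_a$, and set
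$\vartheta_h=\theta_h-v$. We obtain the disjoint arcs
\begin{equation}
I_{bh}=\{b\cdot\vartheta_h+\lambda_b\tau:\tau\in I\},\qquad
I=\left(1-\frac1{2L},\,1+\frac1{2L}\right),
\end{equation}
for $b\in A$ and $1\le h\le L$. Their total length is
$\|F\|_2^2\ge1-2\delta$.

Taking $L\ge2$ large, we can choose a smooth function $\chi$ with compact
support in $I$ such that
\begin{equation}
\label{E_CHI}
0\le\chi\le2,\qquad\chi(1/\tau)=\tau\chi(\tau),\qquad
L\int_I(\chi-1)^2\,d\tau\le\delta^2 .
\end{equation}
It suffices to take $\tau^{-1/2}$ times an even cutoff function of
$\log\tau$.

Finally we choose $w\in\R^l$, with rationally independent coordinates, such
that the numbers
\begin{equation}
\label{E_POLES}
\frac{\lambda_a\lambda_b}{j\cdot w},\qquad a,b\in A^+,\quad j\in\mathcal S,
\end{equation}
are all distinct, except for the exchange of $a$ and $b$. Almost every $w$
will do, provided that $\lambda_a\lambda_b\,j'=\lambda_{a'}\lambda_{b'}\,j$
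happens only when $\{a,b\}=\{a',b'\}$ and $j=j'$. Such an equality makes
$\lambda_a\lambda_b/\lambda_{a'}\lambda_{b'}$ rational. By algebraic
independence, the polynomials $(a\cdot v)(b\cdot v)$ and
$(a'\cdot v)(b'\cdot v)$ in the variable $v$ are then proportional. Unique
factorization gives $\{a,b\}=\{a',b'\}$, and then $j=j'$.

All these data are now fixed. There remain a small parameter $\eta>0$, and
numbers $s_1,\dots,s_L\in[\eta,2\eta]$ which will depend on $N$.

\subsection{Logarithmic Waves}

The Fourier transform sends a multiplicative character $\tau^{i\mu}$ to its
conjugate, up to a power of $\tau$ and a constant factor. This is the
archimedean analogue of the property of Gauss sums behind the Legendre
ground state. We use a localized form of it.

For $a,b\in A^+$, $j\in\mathcal S$ and $1\le h\le L$, put
\begin{equation}
\mu=\lambda_a\lambda_b+s_h\,j\cdot w,\qquad
\rho=\frac{\mu}{\lambda_a\lambda_b}=1+O(\eta),
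\end{equation}
and define
\begin{equation}
\label{E_WAVE}
f^h_{abj}(k)=\chi(\tau)\,\ee\big(k\,a\cdot\vartheta_h+M\mu\log\tau\big),
\qquad\frac kM=b\cdot\vartheta_h+\lambda_b\tau .
\end{equation}
This is a smooth function of the real variable $k$, supported in an
interval shorter than $M$. We restrict it to the integers and regard it as
a function on $\Z_M$, supported where $k/M\in I_{bh}$.

\begin{lemma}
\label{L_DUAL}
For small $\eta$, uniformly on $\Z_M$ and in $s_h\in[\eta,2\eta]$,
\begin{equation}
\label{E_DUAL}
\cF f^h_{abj}=\sqrt{\frac{\lambda_b}{\lambda_a}}\;\zeta^h_{abj}\;
\overline{f^h_{baj}}+O(\eta+M^{-1}),
\end{equation}
where
\begin{equation}
\label{E_ZETA}
\zeta^h_{abj}=\ee\Big(M(a\cdot\vartheta_h)(b\cdot\vartheta_h)
+M\mu(\log\rho-1)-\tfrac18\Big).
\end{equation}
The implied constant depends only on the fixed data.
\end{lemma}

\begin{proof}
We drop the index $h$. By Poisson summation, the value of $\cF f_{abj}$ at
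a residue class is the sum, over the integers $k'$ in that class, of
$M^{-1/2}\int f_{abj}(k)\ee(-kk'/M)\,dk$. Write
$k'/M=a\cdot\vartheta+\lambda_a\tau'$. The term corresponding to $k'$ is
\begin{equation}
\label{E_INT}
\sqrt M\,\lambda_b\;\ee(-M\lambda_a\tau'\,b\cdot\vartheta)
\int\chi(\tau)\,\ee\big(M\varphi(\tau)\big)\,d\tau,\qquad
\varphi=\mu\log\tau-\lambda_a\lambda_b\tau\tau' .
\end{equation}
The values of $\tau'$ in one class are spaced by $1/\lambda_a>1$. If
$\tau'\notin[1/2,2]$, then $|\varphi'|\ge c(1+|\tau'|)$ on the support of
$\chi$. Two integrations by parts show that all such terms together
contribute $O(M^{-3/2})$.

At most two terms remain. For these, $\varphi$ has the single critical
point $\tau_*=\rho/\tau'$, with
\[
\varphi(\tau_*)=\mu(\log\rho-1)-\mu\log\tau',\qquad
\varphi''(\tau_*)=-\mu/\tau_*^2 .
\]
We apply the stationary phase formula \cite[Ch.~VIII]{STEIN}, which is
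uniform in the parameters, and use
$M\lambda_a\tau'=k'-Ma\cdot\vartheta$. The expression (\ref{E_INT}) becomes
\[
\frac{\lambda_b}{\sqrt\mu}\,\tau_*\chi(\tau_*)\;\zeta_{abj}\;
\ee\big(-k'\,b\cdot\vartheta-M\mu\log\tau'\big)+O(M^{-1}).
\]
By (\ref{E_CHI}), the amplitude is
$\sqrt{\lambda_b/\lambda_a}\,\chi(\tau')+O(\eta)$. Since $\mu$ is symmetric
in $a$ and $b$, this is (\ref{E_DUAL}).
\end{proof}

\subsection{Choice of the Phases}

The phases (\ref{E_ZETA}) are symmetric in $a$ and $b$. We now show that,
apart from this, they can be prescribed freely.

\begin{lemma}
\label{L_PHASE}
For fixed small $\eta$, one can choose $s_h=s_h(N)\in[\eta,2\eta]$ so that,
as $N\to\infty$,
\begin{equation}
\label{E_TARGET}
\zeta^h_{abj}=\overline{i\,\omega_a\omega_b\,t_j}+o(1)
\end{equation}
for all $a,b\in A^+$, $j\in\mathcal S$ and $1\le h\le L$.
\end{lemma}

\begin{proof}
Each $h$ is treated separately. For every unordered pair $\{a,b\}$ and
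every $j$, regard $\psi=\mu(\log\rho-1)$ as a function of $s=s_h$. Its
second derivative is
\[
\psi''(s)=\frac{(j\cdot w)^2}{\lambda_a\lambda_b+s\,j\cdot w}.
\]
By (\ref{E_POLES}) these rational functions have distinct poles, so they
are linearly independent. Any non-trivial integer combination $\Psi$ of the
functions $\psi$ is therefore analytic and non-constant on $[\eta,2\eta]$.
Its derivative has finitely many zeros there, and hence
$\int_\eta^{2\eta}\ee(M\Psi(s))\,ds\to0$.

By Weyl's criterion, the vector of all the $M\psi(s)$ modulo one, with $s$
uniform in $[\eta,2\eta]$, converges in law to the uniform measure on a
torus. For large $M$ its range thus comes within $o(1)$ of every point of
that torus. The other terms in (\ref{E_ZETA}), and the right-hand side of
(\ref{E_TARGET}), are symmetric in $a,b$ and independent of $s$. They only
determine which point has to be approached.
\end{proof}

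\subsection{Sum of the Waves}

Let $\tilde f(k)=f(k)-f(-k)$. The transform $\cF$ commutes with reflection,
so (\ref{E_DUAL}) holds also for the odd functions $\tilde f^h_{abj}$.
Define the real odd function
\begin{equation}
Pu=2\,\mbox{Re}\sum_{h}\sum_{a,b\in A^+}\sum_{j\in\mathcal S}
c_a\,\hat u(j)\,\tilde f^h_{abj},
\end{equation}
and define $PTu$ by the same formula with $\widehat{Tu}(j)$ in place of
$\hat u(j)$.

We first compute the local fields. The operator $J=i\cF$ is real on odd
functions, so it commutes with taking real parts. We apply (\ref{E_DUAL})
and conjugate each term, which does not change its real part. Up to a
uniform error $O(\eta)+o(1)$, we get
\begin{eqnarray}
\nonumber
JPu&=&2\,\mbox{Re}\sum_{h,a,b,j}\sqrt{\lambda_b}\;
\overline{i\,\omega_a\zeta^h_{abj}}\;\overline{\hat u(j)}\;
\tilde f^h_{baj}\\
&=&2\,\mbox{Re}\sum_{h,a,b,j}c_b\,t_j\overline{\hat u(j)}\;
\tilde f^h_{baj}\;=\;PTu .
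\label{E_INTERT}
\end{eqnarray}
The second line uses (\ref{E_TARGET}).

It remains to find the values of $Pu$ and $PTu$. Both vanish outside the
arcs. On $I_{bh}$, with $b\in A^+$ and $\tau$ as in (\ref{E_WAVE}), the
sums over $a$ and $j$ can be performed:
\begin{equation}
\label{E_VALUES}
(Pu,PTu)(k)=\chi(\tau)\,F\big(k\vartheta_h+M\lambda_b v\log\tau\big)\;
(u,Tu)\big(Ms_hw\log\tau\big).
\end{equation}

As $k/M$ runs over this arc, the argument of $F$ becomes equidistributed in
$\T^d$, and the argument of $u$ becomes equidistributed in $\T^l$. Indeed,
the scalar product of either argument with a fixed non-zero integer vector
has a second derivative in $k$ of exact order $1/M$. Here we use that $v$
and $w$ have rationally independent coordinates and that
$s_h\in[\eta,2\eta]$. Van der Corput's second derivative test \cite{GK}
then bounds the corresponding Weyl sum by $O(\sqrt M)$. The joint
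distribution of the two arguments will not be needed.

By (\ref{E_BAL}) and (\ref{E_CHI}), the factor $\chi F$ in
(\ref{E_VALUES}) differs from a sign by $O(\delta)$ in root mean square.
This sign does not affect $\cL$. The functions $u$ and $Tu$ are bounded,
and the arcs cover all but $2\delta$ of the circle. Together with
(\ref{E_INTERT}) this gives
\begin{equation}
\limsup_{N\to\infty}W_2\big(\cL(Pu,JPu),\,\cL(u,Tu)\big)\le
C\sqrt\delta+C'\eta ,
\end{equation}
where $C$ depends only on $u$ and $T$, and $C'$ does not depend on $\eta$.
We let $\eta\to0$ and then $\delta\to0$. This proves Proposition
\ref{P_TORUS}. \qed

\section{From Hankel Matrices to All Matrices}

Convolutions are diagonal in a fixed basis, so they are very special
matrices. To get further we use the sine model twice. First it plays the
role of the large system. Then, for fixed size, it serves to build a new
Hankel matrix, to which Proposition \ref{P_HANKEL} is applied again.

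\subsection{A Closure Property}

Let $\cO$ be the class of the orthogonal matrices $O$, of any size and not
necessarily symmetric, for which there are two patterns with
\begin{equation}
J\,\Xi\simeq\Xi'O .
\end{equation}
In each size $\cO$ is closed under limits, by a diagonal argument. It is
invariant under multiplication by signed permutation matrices on either
side, since these can be absorbed in $\Xi$ and $\Xi'$. It contains every
matrix which embeds. By Proposition \ref{P_HANKEL} it therefore contains
every real orthogonal convolution on a finite abelian group.

By a \emph{sign matrix} we mean a diagonal matrix with entries $\pm1$.

\begin{lemma}
\label{L_CLOSE}
If $O\in\cO$ and $D$ is a sign matrix, then $O^TDO$ embeds. In particular
\begin{equation}
\Psi_D(O)=DO^TDO\in\cO .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde D$ be the $N\times N$ sign matrix which gives to each site the
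sign that $D$ gives to its label in $\Xi'$. Then $\tilde D\Xi'=\Xi'D$.
Since $J^2=1$ we also have $J\Xi'\simeq\Xi O^T$. Hence
\begin{equation}
\label{E_JDJ}
J\tilde DJ\,\Xi\simeq J\,\Xi'DO\simeq\Xi\,O^TDO .
\end{equation}

Extend $\tilde D$ to an even function on $\Z_M$, equal to $1$ at zero. The
operator $\cF^{-1}\tilde D\cF$ is a real orthogonal convolution on $\Z_M$.
By (\ref{E_JF}) it acts as $J\tilde DJ$ on odd functions. Compose it with
the map $x(k)\mapsto-x(-k)$, which is the identity on odd functions. The
result is an orthogonal Hankel matrix $T_N$ on $\Z_M$, which again acts as
$J\tilde DJ$ on odd functions.

For each fixed $N$, Proposition \ref{P_HANKEL} shows that the law
$\cL(\Xi,T_N\Xi)$ is attainable, where $\Xi$ is extended to an odd function
on $\Z_M$. By (\ref{E_JDJ}) these laws converge to $\cL(1,O^TDO)$ as
$N\to\infty$. The limit is attainable, so $O^TDO$ embeds.
\end{proof}

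\subsection{Cutting and Doubling}

We study the maps $\Psi_D$ near the identity. Call a real antisymmetric
matrix $\Omega$ a \emph{generator} if, for all small $\epsilon>0$, there is
$O_\epsilon\in\cO$ with
\begin{equation}
O_\epsilon=1+\epsilon\Omega+O(\epsilon^2).
\end{equation}
Every real antisymmetric convolution is a generator, because its
exponentials are orthogonal convolutions. A positive multiple of a
generator is a generator.

\begin{lemma}
\label{L_CUT}
Let $\Omega$ be a generator and $D$ a sign matrix.
\begin{itemize}
\item[(a)] The matrix obtained from $\Omega$ by keeping the entries
$\Omega_{pp'}$ with $D_{pp}\ne D_{p'p'}$, and setting the others to zero,
is a generator.
\item[(b)] If $D\Omega D=-\Omega$, then $\exp\Omega\in\cO$.
\end{itemize}
\end{lemma}

\begin{proof}
We have
$\Psi_D(O_{\epsilon/2})=1+\frac\epsilon2(\Omega-D\Omega D)+O(\epsilon^2)$.
This gives (a).

Under the hypothesis of (b), $\Psi_D(\exp t\Omega)=\exp2t\Omega$ for every
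$t$. On orthogonal matrices $\Psi_D$ is $2$-Lipschitz in operator norm. For
$\epsilon=2^{-n}$, the matrix $O_\epsilon$ is within $O(4^{-n})$ of
$\exp\epsilon\Omega$. Applying $\Psi_D$ to it $n$ times, we get an element
of $\cO$ within $O(2^{-n})$ of $\exp\Omega$. Since $\cO$ is closed, (b)
follows.
\end{proof}

The doubling of an angle by two reflections, used in (b), is the mechanism
of amplitude amplification in quantum computation \cite{BHMT}.

\subsection{Proof of Theorem \ref{T_EMB}}

We write the entries of $K$ into the kernel of a convolution, and then cut
away everything except disjoint copies of $K$.

Index the rows and columns of $K$ by $\Z_n$. On the group
$\Gamma=\Z_n\times\Z_n\times\Z_4$ consider the convolution
$\Omega_{pp'}=\kappa(p-p')$, where
\begin{equation}
\kappa(\alpha,\alpha',1)=K_{\alpha'\alpha},\qquad
\kappa(-\alpha,-\alpha',-1)=-K_{\alpha'\alpha},
\end{equation}
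and $\kappa$ vanishes when the last coordinate is even. It is
antisymmetric, and so it is a generator. We call the last coordinate the
layer. Points in layers $0$ and $2$ are called left, and points in layers
$1$ and $3$ right. The matrix $\Omega$ only joins adjacent layers.

Apply Lemma \ref{L_CUT}(a) with $D=1$ on layers $0,3$ and $D=-1$ on layers
$1,2$. Only the entries between layers $0$ and $1$, and those between
layers $2$ and $3$, survive.

Next give a color to each point. A left point $(i,c,\ell)$ has color $c$,
and a right point $(c,i',\ell)$ has color $c$. For each color $c_0$, apply
Lemma \ref{L_CUT}(a) with $D=1$ on the left points of color $c_0$ and on
the right points of the other colors, and $D=-1$ elsewhere. This removes
the entries which join a point of color $c_0$ to a point of another color,
and keeps the remaining ones. After these $n$ cuts, the surviving entries
are
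\begin{equation}
\label{E_BLOCK}
\Omega_{(c,i',\ell+1),\,(i,c,\ell)}=K_{i'-c,\;c-i},\qquad\ell=0,2,
\end{equation}
and their negatives in the transposed positions.

Give the label $c-i$ to the left point $(i,c,\ell)$, and the label $i'-c$
to the right point $(c,i',\ell+1)$. For each $c$ and $\ell$, the block
(\ref{E_BLOCK}) is then exactly $K$. Listing the left points first, we have
found that
\begin{equation}
\Omega=\begin{pmatrix}0&-V\\V&0\end{pmatrix}
\end{equation}
is a generator, where $V$ is the direct sum of $2n$ copies of $K$.

We have $\Omega^2=-1$. If $D$ is $-1$ on the left points and $+1$ on the
right points, then $D\Omega D=-\Omega$. By Lemma \ref{L_CUT}(b), the matrix
$O=\exp(\pi\Omega/4)$ belongs to $\cO$. By Lemma \ref{L_CLOSE}, the matrix
\begin{equation}
W=O^TDO=D\exp(\pi\Omega/2)=D\Omega=\begin{pmatrix}0&V\\V&0\end{pmatrix}
\end{equation}
embeds, say with a pattern $\Xi$.

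Let $Q$ be the $4n^2\times n$ matrix of zeros and ones which records the
labels. Every label occurs $4n$ times, and $WQ=QK$. Thus $\Xi Q$ is a
pattern with $n$ labels, and $J\,\Xi Q\simeq\Xi WQ=\Xi QK$. \qed

\subsection{Proof of Theorem \ref{T_LAW}}

Only the sufficiency of (\ref{E_GRAM}) remains to be shown. This condition
gives
\begin{equation}
\av{(X+Y)(X-Y)^T}=0 .
\end{equation}
Take $n$ independent samples of $(X,Y)$ as the rows of two $n\times r$
matrices $x$ and $y$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto
the span of the columns of $x+y$. The matrix $K=2\Pi-1$ is symmetric and
orthogonal, and
\begin{equation}
\label{E_KX}
Kx=y+\Pi(x-y).
\end{equation}

Choose linear combinations of the components of $X+Y$ which form an
orthonormal basis of their span in $L^2$. Almost surely the corresponding
sample vectors span the range of $\Pi$. By the law of large numbers their
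Gram matrix, divided by $n$, tends to the identity. Their scalar products
with the columns of $x-y$, divided by $n$, tend to zero. Hence the sum of
the squared entries of $\Pi(x-y)$ is $o(n)$.

Almost surely $\cL(x,y)$ converges in $W_2$ to the law of $(X,Y)$, and by
(\ref{E_KX}) so does $\cL(x,Kx)$. Each law $\cL(x,Kx)$ is attainable by
Theorem \ref{T_EMB}. The limit is therefore attainable. \qed

\section{Solutions of the TAP Equations}

\subsection{General Result}

For $m\in(-1,1)^N$ let $q_N=|m|^2/N$, and let $s(t)$ be the entropy of an
Ising spin of mean $t$. The free energy of Parisi and Potters is
\begin{equation}
\beta\Phi(m)=-\sum_ks(m_k)-\frac\beta2\,m\cdot Jm-NG\big(\beta(1-q_N)\big).
\end{equation}
Its stationarity conditions are $(Jm)_k=g_{q_N}(m_k)$, where
\begin{equation}
g_q(t)=\beta^{-1}\tanh^{-1}t+2G'\big(\beta(1-q)\big)\,t .
\end{equation}
We take these equations as given. A sequence of vectors $m$, one for each
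$N$, is an \emph{approximate solution} if
\begin{equation}
\frac1N\sum_k\big[(Jm)_k-g_{q_N}(m_k)\big]^2\longrightarrow0 .
\end{equation}
We say that it has law $\nu$ if the empirical law of $\pm m_k$ converges
weakly to $\nu$.

\begin{theorem}
\label{T_TAP}
Let $0<\beta<\infty$, let $\nu$ be a symmetric probability measure on
$[-1,1]$, and put $q=\int t^2\,d\nu$. The sine model has an approximate
solution with law $\nu$ if and only if
\begin{equation}
\label{E_CRIT}
\int g_q(t)^2\,d\nu(t)\le q ,
\end{equation}
where $g_q(\pm1)^2=\infty$. Every approximate solution with law $\nu$
satisfies
\begin{equation}
\label{E_FREE}
\frac{\beta\Phi(m)}{N}\longrightarrow
-\int\Big[s(t)+\frac\beta2\,t\,g_q(t)\Big]d\nu(t)-G\big(\beta(1-q)\big).
\end{equation}
\end{theorem}

\begin{proof}
Note that $g_{q'}-g_q$ is bounded on $(-1,1)$ by a constant times $|q'-q|$.

Suppose that $m$ is an approximate solution with law $\nu$. Then $q_N\to q$.
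Since $|Jm|=|m|$, we get $N^{-1}\sum_kg_q(m_k)^2\to q$. Lower
semicontinuity of $g_q^2$ gives (\ref{E_CRIT}). The same bound makes
$m_kg_q(m_k)$ uniformly integrable, so that
$m\cdot Jm/N\to\int t\,g_q\,d\nu$. This gives (\ref{E_FREE}).

For the converse, observe that $g_q$ is an odd increasing bijection from
$(-1,1)$ to $\R$, and that its inverse is Lipschitz. Let $Y$ be any
symmetric square integrable variable such that $X=g_q^{-1}(Y)$ satisfies
$\av{X^2}=\av{Y^2}$. Theorem \ref{T_LAW} with $r=1$ gives vectors $x$ for
which $\cL(x,Jx)$ tends to the law of $(X,Y)$. Put
$m_k=g_q^{-1}\big((Jx)_k\big)$. By (\ref{E_LIP}) we have $m\simeq x$, and
therefore
\begin{equation}
\label{E_RES}
g_q(m)=Jx\simeq Jm .
\end{equation}

If (\ref{E_CRIT}) is an equality, we take $X$ with law $\nu$ and
$Y=g_q(X)$, and we are done.

If the inequality is strict, let $Y$ have the law of $g_q(t)$ under $\nu$
with probability $1-\epsilon$, and let it be $\pm B$ with probability
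$\epsilon$. The difference $\av{Y^2}-\av{X^2}$ is negative at $B=0$ and
tends to infinity with $B$, so it vanishes for some $B$. For this choice
(\ref{E_RES}) holds. The law of $X$ is within $\epsilon$ of $\nu$ in total
variation. In particular the limit of $q_N$ is within $\epsilon$ of $q$,
and replacing $g_q$ by $g_{q_N}$ costs $O(\epsilon)$. Letting $\epsilon\to0$
slowly with $N$ gives the required solution.
\end{proof}

The necessity of (\ref{E_CRIT}) used only the orthogonality of $J$. Every
limiting law of {\sc tap} solutions of {\sc rom}, or of the fully
frustrated hypercube, is therefore the law of an approximate solution of
the sine model.

\subsection{Range of the Solutions}

The power series of $g_q$ has non-negative coefficients, so $g_q(t)^2$ is a
convex function of $t^2$. At fixed $q$, the left-hand side of
(\ref{E_CRIT}) is thus smallest when $\nu$ is concentrated on
$\pm\sqrt q$.

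\begin{corollary}
\label{C_RANGE}
Let $0<\beta<\infty$. The sine model has an approximate solution with
$q_N\to q\in(0,1)$ if and only if
\begin{equation}
\label{E_QRANGE}
\tanh^{-1}\!\sqrt q\le\beta\sqrt q\,\big[1-2G'(\beta(1-q))\big].
\end{equation}
Moreover
\begin{equation}
\label{E_MIN}
\lim_{N\to\infty}\inf_m\frac{\beta\Phi(m)}N=
-\max_{0\le q\le1}\Big[s(\sqrt q)+\frac{\beta q}2+G\big(\beta(1-q)\big)\Big].
\end{equation}
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{T_TAP} and the convexity just
noted. For necessity one passes to a subsequence along which the law
converges. The lower bound in (\ref{E_MIN}) is the argument of \cite{PP}:
$m\cdot Jm\le|m|^2$, and $s(t)$ is concave in $t^2$. For the upper bound
take $m=\sqrt q\,\Xi$, where $\Xi$ embeds the matrix $K=(1)$.
\end{proof}

Equality in (\ref{E_QRANGE}) is the equation written in \cite{PP} for the
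crystal, where it is found numerically to have a non-zero root below
$T=0.400$. That equation thus has a second meaning. For the sine model at
all large sizes, it bounds the region in which there is any approximate
solution with $q>0$. For comparison, the averaged count of \cite{PP} gives
exponentially many solutions in {\sc rom} only below $T=0.32$.

\subsection{$T=0$ Results}

Theorem \ref{T_LAW} also solves the ground state problem for vector spins
with a general dependence on the local field.

\begin{corollary}
\label{C_ZERO}
Let $S=-S$ be a non-empty compact subset of $\R^r$. Let $U$ be a continuous
function on $S\times\R^r$ with $U(-x,-y)=U(x,y)$ and
$|U(x,y)|\le C(1+|y|^2)$. Then
\begin{equation}
\label{E_ONESITE}
\lim_{N\to\infty}\;\min_{x\in S^N}\frac1N\sum_kU\big(x_k,(Jx)_k\big)
=\inf\,\av{U(X,Y)},
\end{equation}
where the infimum is over the square integrable pairs with $X\in S$ which
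satisfy (\ref{E_GRAM}). No symmetric orthogonal matrix, of any size, gives
a value below this limit.
\end{corollary}

\begin{proof}
For any symmetric orthogonal $K$, the law $\cL(x,Kx)$ satisfies
(\ref{E_GRAM}). This gives the lower bound. Conversely, a pair which
satisfies (\ref{E_GRAM}) can be multiplied by an independent sign without
changing $\av U$. It is then attainable with rows in $S$, and convergence
in $W_2$ implies convergence of $\av U$.
\end{proof}

For Ising spins we can describe the local fields and the overlaps.

\begin{corollary}
\label{C_ISING}
In the sine model, as $N\to\infty$ through all the integers:
\begin{itemize}
\item[(a)] Every law on $\R$ with second moment one is the limit in $W_2$
of the empirical laws of the stabilities $\sigma_k(J\sigma)_k$ of some
configurations $\sigma\in\{\pm1\}^N$.
\item[(b)] If $0<\gamma<t\le1$, there are configurations with $H/N\to-t/2$
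and $\sigma_k(J\sigma)_k\ge\gamma$ at all but $o(N)$ sites.
\item[(c)] For every random vector $X$ in $\{\pm1\}^r$ there are
configurations $\sigma^1,\dots,\sigma^r$ with $H(\sigma^a)/N\to-1/2$ and
$\sigma^a\cdot\sigma^b/N\to\av{X_aX_b}$ for all $a,b$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take a uniform sign $X$ and $Y=XB$, where $B$ is independent of
$X$ and has the given law. For (b), take $B=1$ if $t=1$. If $t<1$, take a
two-point law with mean $t$, second moment one, and lower atom in
$(\gamma,t)$. For (c), multiply $X$ by an independent sign and take $Y=X$.
\end{proof}

By (b), configurations which are stable at almost all sites exist at every
energy density in $[-1/2,0)$. By (c), the overlaps of configurations at the
bottom of the landscape take every value in $[-1,1]$, and they need not be
ultrametric. In {\sc rom}, by (\ref{E_ROM}), there is no configuration at
all with limiting energy density below $-\sqrt{15}/8\approx-0.4841$.

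The two models also have different free energies. In the sine model
$N^{-1}\log Z\ge\beta/2-o(1)$. The function $\beta/2-G(\beta)$ is
increasing, and it equals $0.696\ldots>\log2$ at $\beta=5.7$. For every
$\beta\ge5.7$ the sine model therefore exceeds the bound (\ref{E_ROM}) by a
positive constant, along every sequence of sizes. The equivalence with
{\sc rom} for generic $N$, proposed in \cite{MPR}, cannot hold in
equilibrium at these temperatures.

We have not determined the exponential rate at which the number of states
with a given law grows, nor the equilibrium free energy itself. We also do
not know whether Theorem \ref{T_LAW} holds for the fully frustrated
hypercube.

\appendix
\section*{Appendix}

We prove here the two auxiliary lemmas. The proof of the first follows
\cite[Section 4]{OAI2}, and is shorter because we only need estimates in
mean square. The second is stated in \cite[Section 5]{OAI2}, where it is
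also attributed to a matching argument over a finite field.

\medskip\noindent\emph{Proof of Lemma \ref{L_BAL}.}
Start from $p_0=0$ and put
\[
p_i=p_{i-1}+\tfrac12(1-p_{i-1}^2)\cos2\pi y_i .
\]
Then $|p_i|\le1$, and
\[
\int p_i^2-\int p_{i-1}^2=\frac18\int(1-p_{i-1}^2)^2 .
\]
Hence $\int p_i^2\to1$. Take $i\ge2$ so large that $F_0=p_i$ satisfies
$\|\,|F_0|-1\|_2\le\delta/4$. The last non-zero coordinate of each
frequency of $F_0$ is $\pm1$, so these frequencies are primitive vectors.
Call them $\pm a_1,\dots,\pm a_n$, with coefficients $b_a$. We have $n\ge2$.

We now spread each coefficient over a box of new frequencies. Choose
$\gamma$ with $a_i\cdot\gamma\ne0$ for all $i$. Choose $W_i^0$ orthogonal
to $a_i$ and to no other $a_{i'}$, and then $W_i^1$ with
\[
|a_i\cdot W_i^1|\prod_{i'\ne i}|a_i\cdot W_{i'}^0|
=\frac{|b_{a_i}|^2}{|a_i\cdot\gamma|}.
\]
For $W_i=W_i^0+\epsilon W_i^1$ and every frequency $a$ of $F_0$, we have
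\begin{equation}
\label{E_SPREAD}
\prod_i|a\cdot W_i|=\big(1+O(\epsilon)\big)\,
\frac{\epsilon\,|b_a|^2}{|a\cdot\gamma|}.
\end{equation}
For a large number $B$, define on the torus with $n$ more coordinates
\[
F_1(y,z)=F_0\Big(y+\frac B2\sum_iW_iz_i^2\Big),\qquad z\in[0,1)^n .
\]
It has the same distribution of values as $F_0$. Its Fourier coefficient at
$(a,k)$ is $b_a\prod_iE(B\,a\cdot W_i,k_i)$, where
$E(\alpha,k)=\int_0^1\ee(\alpha z^2/2-kz)\,dz$.

As $|\alpha|\to\infty$, the Fresnel integral gives
$|E(\alpha,k)|=(1+o(1))|\alpha|^{-1/2}$, uniformly for $k/\alpha$ in
compact subsets of $(0,1)$. Since $\sum_k|E(\alpha,k)|^2=1$, the sequence
$|E(\alpha,\cdot)|$ is within $o(1)$ in $\ell^2$ of $|\alpha|^{-1/2}$ times
the indicator function of $0<k/\alpha<1$.

Let $A$ be the set of the pairs $(a,k)$ with $0<k_i/(B\,a\cdot W_i)<1$ for
all $i$. It is symmetric, and its elements are primitive, so distinct pairs
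are not parallel. Put $v=(\gamma/(\epsilon B^n),0)$. By (\ref{E_SPREAD}),
the moduli of the coefficients of $F_1$ are within $O(\epsilon)+o(1)$ in
$\ell^2$ of the sequence which equals $|(a,k)\cdot v|^{1/2}$ on $A$ and
zero elsewhere.

Choose $\epsilon$ small and then $B$ large. Since $\|F_1\|_2\le1$, we can
shrink $v$ slightly so that $\sum_A|\lambda_a|<1$. We then move $v$ to a
nearby point with algebraically independent coordinates. Define $F$ to have
on $A$ the moduli $|\lambda_a|^{1/2}$ and the phases of $F_1$, with phase
$1$ where a coefficient of $F_1$ vanishes. Then $F$ is real, and
$\|F-F_1\|_2\le\delta/2$ if the above changes are small enough. \qed

\medskip\noindent\emph{Proof of Lemma \ref{L_PACK}.}
We use the theorem of Frankl, R\"odl and Pippenger in the following form
\cite{KAHN}. For every $n$ and $\epsilon>0$ there is $\gamma>0$ with this
property. Let $\mathcal E$ be a family of $n$-element sets, repetitions
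allowed, in which each point lies in at most $\Delta$ members and each pair
of points in at most $\gamma\Delta$ members. Then $\mathcal E$ has at least
$(1-\epsilon)|\mathcal E|/\Delta$ pairwise disjoint members.

Since $2\sum_iw_i<1$, we can choose odd integers $l_i$, with sum $R$, and
$\epsilon>0$, such that
\begin{equation}
\label{E_LENGTH}
2Rw_i<(1-\epsilon)^3\,l_i\quad\mbox{for all }i .
\end{equation}
Fix a large integer $B$, and let $p$ be a prime tending to infinity. Cut
$\{1,\dots,(p-1)/2\}$ into blocks of $B$ consecutive integers, ignoring a
remainder.

Independently in each block, choose a type $i$ with probability $l_i/R$,
and then a uniform residue modulo $l_i$. The \emph{cells} of the block are
the intervals of $l_i$ consecutive integers which lie inside it and whose
centers have this residue. Different cells are disjoint. A given integer is
the center of a cell of type $i$ with probability at most $1/R$. Equality
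holds unless it lies in the remainder or within $R$ of the end of a block.

For $\theta\in\Z_p^d$, let $x_i\in\{0,\dots,(p-1)/2\}$ represent
$\pm a_i\cdot\theta$. Call $\theta$ \emph{good} if the $x_i$ lie in
distinct blocks and each $x_i$ is the center of a cell of type $i$. Every
good $\theta$ contributes its $n$ cells as one member of $\mathcal E$.

For large $p$ the forms $a_i$ are pairwise linearly independent modulo $p$.
Thus only $O(p^{d-1})$ values of $\theta$ put two of the $x_i$ in the same
block, and any two cells lie in $O(p^{d-2})$ members. If $B$ is large, the
expectation of $|\mathcal E|$ is at least $(1-\epsilon/2)p^dR^{-n}$.
Conditionally on the choices made in one block, the expected number of
members containing a given cell of that block is at most
$2p^{d-1}R^{1-n}$.

Changing the choices in one block changes $|\mathcal E|$ by $O(p^{d-1})$.
It changes the number of members through a cell of another block by
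$O(p^{d-2})$. There are $O(p)$ blocks. By the bounded differences
inequality and a union bound, with probability tending to one
\[
|\mathcal E|\ge(1-\epsilon)p^dR^{-n},
\]
and every cell lies in at most $\Delta=2p^{d-1}R^{1-n}/(1-\epsilon)$
members.

We obtain $L\ge(1-\epsilon)^3p/(2R)$ good vectors whose cells are all
distinct. Lift them to $\Z^d$ and divide by $p$ to get
$\theta_1,\dots,\theta_L$. The open arcs with centers
$\pm a_i\cdot\theta_h$ and lengths $l_i/p$ correspond to these cells and
their mirror images, so they are disjoint. By (\ref{E_LENGTH}) we have
$w_i/L<l_i/p$. Finally $L\to\infty$ with $p$. \qed

\end{document}
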